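# A short proof of semilocal convergence for multi-point modified Chebyshev-Halley methods with bounded second derivative

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we give a short proof of the semilocal convergence theorem of Wang and Kou (Numer. Algor. **68**, 569–583, 2015) for a class of multi-point modified Chebyshev-Halley methods in Banach spaces. The hypotheses are theirs: a bounded second Fréchet derivative and a smallness condition at the starting point. The existence ball, the uniqueness ball and the a priori error bound are also unchanged. A single elementary inequality controls both substeps and gives the uniqueness, and one induction with explicit bounds replaces the system of recurrence relations. Separately, we check that a sequence converging to a nonsingular solution has R-order at least $5+q$ if the third derivative is bounded and Hölder continuous with exponent $q\in[0,1]$.

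**Keywords** Semilocal convergence · Chebyshev-Halley method · Chord step · A priori error bound · R-order of convergence

**Mathematics Subject Classifications (2020)** 65J15 · 47J25

## 1 Introduction

We consider the equation

$$F(x)=0, \tag{1}$$

where $X$ and $Y$ are Banach spaces, $\Omega\subseteq X$ is non-empty, open and convex, and $F:\Omega\to Y$ is twice Fréchet differentiable.

The model for semilocal results on (1) is Kantorovich's theorem for Newton's method [1]. Candela and Marquina [2, 3] treated the methods of Halley and Chebyshev by recurrence relations. Gutiérrez and Hernández [4] studied the Chebyshev-Halley family when $F''$ is only bounded. In reference [5], Wang and Kou considered the multi-point methods

$$\begin{cases} z_n=x_n-(I+A_n)\Gamma_nF(x_n),\\ x_{n+1}=z_n-(I+B_n)\Gamma_nF(z_n),\end{cases} \tag{2}$$

where $\Gamma_n=F'(x_n)^{-1}$, $u_n=x_n-\frac12\Gamma_nF(x_n)$, $G_n=\Gamma_nF''(u_n)\Gamma_nF(x_n)$ and

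$$A_n=\tfrac12G_n+G_n^2Q(G_n),\qquad B_n=G_n+G_n^2+\tfrac12\Gamma_nF''(u_n)G_n\Gamma_nF(x_n)+\delta G_n^3. \tag{3}$$

Here $\delta\in[0,1]$, and $Q(G_n)$ is a linear operator on $X$ with $\|Q(G_n)\|\le\chi(\|G_n\|)$ for a fixed non-negative, non-decreasing function $\chi$. Their conditions, for a starting point $x_0\in\Omega$, are

(A1) $\Gamma_0=F'(x_0)^{-1}$ exists and $\|\Gamma_0\|\le\beta$,

(A2) $\|\Gamma_0F(x_0)\|\le\eta$,

(A3) $\|F''(x)\|\le M$ for all $x\in\Omega$.

Their main result [5, Theorem 1] gives existence, uniqueness and an a priori error bound when $M\beta\eta$ is small enough and a certain ball lies in $\Omega$. Its proof rests on seven lemmas. These concern the monotonicity and scaling of three auxiliary functions, four coupled real sequences, an expansion of $F(x_{n+1})$, and product and sum estimates.

Among later works, reference [6] studies the local convergence of related methods, and reference [7] tightens the constants for multi-step Chebyshev-Halley-type methods by restricting the domain. Closest to our point of view are the analyses of methods with a frozen derivative in [8, 9]. In particular, reference [8] treats the $k$-step Newton method under a Lipschitz condition by recurrence relations.

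In this paper, we prove the theorem of Wang and Kou, with the same constants, from two observations.

- Both lines of (2) are perturbed chord steps $y\mapsto y-(I+E)\Gamma_nF(y)$. One inequality bounds the residual after such a step, and $E$ enters it only through its norm. So the operators (3) need never be substituted into a Taylor expansion.
- If the bound $M\beta\eta$ has been reduced by a factor $\theta\le1$, then each substep gains a factor $\theta$. So the constants of the first iteration serve for all iterations, and the bounds can be written in closed form before the induction starts. No auxiliary functions or coupled sequences have to be studied.

The tools are classical. The linearization estimate (11) below is, in finite dimensions, Lemma 4.1.15 of Dennis and Schnabel [10]. Bounding $\|\Gamma_n\|$ and $\|\Gamma_nF(x_n)\|$ inductively goes back to Kantorovich and is also done in [2–5]. The constants, and the idea of the uniqueness argument, are those of [5]. What is new here is the shorter route to the theorem. Apart from elementary calculus, we use only the Banach lemma: if $S$ is a bounded linear operator on $X$ and $\|I-S\|\le1-\lambda$ with $\lambda>0$, then $S$ is invertible and $\|S^{-1}\|\le1/\lambda$.

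Sections 2–4 contain the proof. Section 5, which is not needed for it, treats the higher order of convergence for smoother operators.

## 2 Some preliminary results

Let $B(x,r)$ and $\overline{B(x,r)}$ be the open and closed balls with centre $x$ and radius $r$. Let $M,\beta>0$ and $\eta\ge0$. Define the numbers

$$c=M\beta\eta,\qquad a=\tfrac12c+c^2\chi(c),\qquad b=c+\tfrac32c^2+\delta c^3, \tag{4}$$

$$\begin{aligned} g_1&=1+a, & g_2&=a+\tfrac c2\,g_1^2,\\ p&=g_1+(1+b)g_2,\qquad & \varphi&=bg_2+\tfrac c2\,(g_1+p)(1+b)g_2.\end{aligned} \tag{5}$$

The smallness condition is

$$cp<1\quad\text{and}\quad\varphi<(1-cp)^2. \tag{6}$$

When it holds, we put

$$\lambda=1-cp\in(0,1],\qquad \gamma=\frac{\varphi}{\lambda^2}\in[0,1),\qquad R=\frac{p}{1-\lambda\gamma}. \tag{7}$$

*Remark 1* The numbers $g_1,g_2,p,\varphi$ are the values at $c_0=c$ of the functions with the same names in [5]. For $\varphi$, inserting the definition of $p$ gives $bg_2+cg_1(1+b)g_2+\frac c2(1+b)^2g_2^2$, which is formula (8) of [5] term by term. In the notation of [5], therefore, $h(c_0)=1/\lambda$, $d_0=\lambda\gamma$ and $h(c_0)d_0=\gamma$, and $R$ is the same. The hypotheses there are $c_0<s$ and $h(c_0)d_0<1$, where $s$ is the smallest positive root of $tp(t)=1$. Since $tp(t)$ is strictly increasing, they amount to (6).

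With the convention $0^0=1$, let

$$\theta_n=\gamma^{\frac{3^n-1}{2}}\le1,\qquad \eta_n=\eta\lambda^n\theta_n,\qquad\text{so that}\qquad \eta_{n+1}=\lambda\gamma^{3^n}\eta_n=\lambda\gamma\theta_n^2\eta_n. \tag{8}$$

For $i\ge n$ we have $\eta_{i+1}\le\lambda\gamma^{3^n}\eta_i$. Comparison with a geometric series gives

$$\sum_{i\ge n}\eta_i\le\frac{\eta_n}{1-\lambda\gamma^{3^n}},\qquad\text{and in particular}\qquad p\sum_{i\ge0}\eta_i\le R\eta. \tag{9}$$

**Lemma 1** *Let (A3) hold. Let $x\in\Omega$ be such that $\Gamma=F'(x)^{-1}$ exists, and let $K\ge M\|\Gamma\|$. Then for all $y,y'\in\Omega$,*

$$\|I-\Gamma F'(y)\|\le K\|y-x\|, \tag{10}$$

$$\|\Gamma F(y')-\Gamma F(y)-(y'-y)\|\le\tfrac K2\big(\|y-x\|+\|y'-x\|\big)\|y'-y\|. \tag{11}$$

*In particular, if $y'=y-(I+E)\Gamma F(y)$ for a bounded linear operator $E$, then*

$$\|\Gamma F(y')\|\le\|E\|\,\|\Gamma F(y)\|+\tfrac K2\big(\|y-x\|+\|y'-x\|\big)\|y'-y\|. \tag{12}$$

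*Proof* By (A3) and the mean value inequality, $F'$ is $M$-Lipschitz on the convex set $\Omega$. This gives (10), because $I-\Gamma F'(y)=\Gamma[F'(x)-F'(y)]$. The vector on the left of (11) equals

$$\int_0^1\big[\Gamma F'((1-t)y+ty')-I\big](y'-y)\,dt.$$

By (10), the bracket has norm at most $K\big((1-t)\|y-x\|+t\|y'-x\|\big)$, and integration gives (11). In the last case, that vector is $\Gamma F(y')+E\Gamma F(y)$, which gives (12). □

## 3 Explicit bounds for the methods

**Lemma 2** *Let (A1)–(A3) and (6) hold, and let $\overline{B(x_0,R\eta)}\subseteq\Omega$. Then the iteration (2) is well defined, all $u_n,z_n,x_n$ lie in $\overline{B(x_0,R\eta)}$, and for $n\ge0$,*

$$\|\Gamma_n\|\le\beta\lambda^{-n},\qquad\|\Gamma_nF(x_n)\|\le\eta_n, \tag{13}$$

$$\|x_{n+1}-x_n\|\le p\eta_n. \tag{14}$$

*Proof* For $n=0$, (13) is (A1) and (A2). Suppose that $x_0,\dots,x_n$ are defined, that (13) holds for $n$, and that (14) holds for all smaller indices. We prove (14) for $n$ and (13) for $n+1$.

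By (9), every point within distance $p\eta_n$ of $x_n$ lies in $\overline{B(x_0,R\eta)}\subseteq\Omega$. This applies to $u_n$ because $p\ge g_1\ge1$. It applies to $z_n$ and $x_{n+1}$ by the distance bounds below, each of which is obtained before $F$ is evaluated at the point.

Write $\theta=\theta_n$ and $K=M\beta\lambda^{-n}$, so that $K\eta_n=c\theta$. Since $\|\Gamma_nF''(u_n)\|\le K$, we have $\|G_n\|\le c\theta$ and $\|\Gamma_nF''(u_n)G_n\Gamma_nF(x_n)\|\le(c\theta)^2$. As $\theta\le1$ and $\chi$ is non-decreasing, (3) and (4) give

$$\|A_n\|\le a\theta,\qquad\|B_n\|\le b\theta. \tag{15}$$

We now apply (12) twice with $x=x_n$. For the first substep, $\|z_n-x_n\|\le g_1\eta_n$, and so

$$\|\Gamma_nF(z_n)\|\le a\theta\eta_n+\tfrac K2(g_1\eta_n)^2=g_2\theta\eta_n.$$

For the second substep, $\|x_{n+1}-z_n\|\le(1+b)g_2\theta\eta_n$. Adding the two step lengths gives (14), and so

$$\|\Gamma_nF(x_{n+1})\|\le b\theta\cdot g_2\theta\eta_n+\tfrac K2(g_1+p)\eta_n\cdot(1+b)g_2\theta\eta_n=\varphi\theta^2\eta_n.$$

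Finally, let $S=\Gamma_nF'(x_{n+1})$. By (10) and (14), $\|I-S\|\le Kp\eta_n\le cp=1-\lambda$. By the Banach lemma, $\Gamma_{n+1}=S^{-1}\Gamma_n$ exists and $\|S^{-1}\|\le1/\lambda$. Hence

$$\|\Gamma_{n+1}\|\le\beta\lambda^{-n-1},\qquad \|\Gamma_{n+1}F(x_{n+1})\|\le\frac{\varphi}{\lambda}\theta^2\eta_n=\lambda\gamma\theta^2\eta_n=\eta_{n+1}.\qquad□$$

## 4 Semilocal convergence

By Remark 1, the following is Theorem 1 of [5].

**Theorem 1** *Let $F:\Omega\subseteq X\to Y$ be twice Fréchet differentiable, where $X,Y$ are Banach spaces and $\Omega$ is open and convex. Suppose that $x_0\in\Omega$, that (A1)–(A3) and (6) hold, and that $\overline{B(x_0,R\eta)}\subseteq\Omega$, with the constants given by (4), (5) and (7). Then the sequence $\{x_n\}$ of (2) is well defined, stays in $\overline{B(x_0,R\eta)}$, and converges to a solution $x^*\in\overline{B(x_0,R\eta)}$ of (1). This solution belongs to $B\big(x_0,\frac{2}{M\beta}-R\eta\big)\cap\Omega$ and is the only solution in that set. Moreover,*

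$$\|x_n-x^*\|\le p\,\eta\,\lambda^n\gamma^{\frac{3^n-1}{2}}\frac{1}{1-\lambda\gamma^{3^n}},\qquad n\ge0. \tag{16}$$

*Proof* By Lemma 2 and (9), the sequence stays in $\overline{B(x_0,R\eta)}$ and

$$\sum_{i\ge n}\|x_{i+1}-x_i\|\le\frac{p\eta_n}{1-\lambda\gamma^{3^n}}.$$

So it converges to a point $x^*$ of that ball, and (16) holds. Since $F$ and $F'$ are continuous at $x^*$ and $\|F(x_n)\|\le\|F'(x_n)\|\eta_n\to0$, we get $F(x^*)=0$.

From $1-\lambda\gamma>1-\lambda=cp$ we obtain $M\beta R\eta=cR<1$. Thus $\|x^*-x_0\|\le R\eta<\frac{2}{M\beta}-R\eta$. If $y\in\Omega$ is a solution different from $x^*$, then (11) with $x=x_0$, $y'=x^*$ and $K=M\beta$, divided by $\|x^*-y\|$, gives

$$1\le\frac{M\beta}{2}\big(\|y-x_0\|+R\eta\big).$$

That is, $\|y-x_0\|\ge\frac{2}{M\beta}-R\eta$. □

*Remark 2* The second derivative was used only for the Lipschitz continuity of $F'$ and for (15). Hence Theorem 1 remains true if $F$ merely has an $M$-Lipschitz first derivative and $F''(u_n)$ is replaced, in $G_n$ and $B_n$, by any bilinear operator $X\times X\to Y$ of norm at most $M$.

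*Example 4.1* As a check on the constants, take the first example of [5]. There $F(x)=x^3\ln(x^2)+3x^2-10x+1.7$ on $\Omega=(-1,1)$, with $F(0)=1.7$, $x_0=0$, $Q=0$, $\chi=0$ and $\delta=1$. Then $\beta=0.1$, $\eta=0.17$, $M=16$ and $c=0.272$. Formulas (4), (5) and (7) give $cp=0.427\ldots$ and $\gamma=0.875\ldots$, so (6) holds. The radii of existence and uniqueness are $0.535\ldots$ and $0.714\ldots$, as in [5].

## 5 Higher *R*-order of convergence

Reference [5] also outlines an argument for the R-order $5+q$ when $F'''$ is bounded and $\|F'''(x)-F'''(y)\|\le\omega(\|x-y\|)$, where $\omega(t\mu)\le t^q\omega(\mu)$ for $t\in[0,1]$ and $\mu>0$. With $L=\omega(1)$, these assumptions imply

(B) $F'''$ exists and is bounded on $\Omega$, and $\|F'''(x)-F'''(y)\|\le L\|x-y\|^q$ whenever $x,y\in\Omega$ and $\|x-y\|\le1$, where $q\in[0,1]$.

The order can also be obtained without recurrence relations. The next statement is asymptotic; we do not rederive the explicit estimate (47) of [5], which is not part of its Theorem 1.

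**Proposition 1** *Let (A3) and (B) hold. Suppose that the iteration (2) is well defined and converges to a solution $x^*\in\Omega$ at which $F'(x^*)$ is invertible. Then $\|x_{n+1}-x^*\|=O(\|x_n-x^*\|^{5+q})$, so the R-order is at least $5+q$.*

In the setting of Theorem 1, $F'(x^*)$ is invertible by (10) and the Banach lemma, since $M\beta R\eta<1$.

*Proof* The operators $F'(x_n)$, $\Gamma_n$ and $Q(G_n)$ are uniformly bounded for large $n$. Put $e=\|x_n-x^*\|$, $v=\Gamma_nF(x_n)$, $T=\Gamma_nF''(u_n)$, $G=G_n=Tv$ and $H=\frac12T(Gv)$. Then $v$ and $G$ are $O(e)$, $H=O(e^2)$, and

$$w:=z_n-x_n=-v-\tfrac12Gv+O(e^3).$$

Since $F''$ is Lipschitz, Taylor's formula gives

$$\Gamma_nF(z_n)=v+w+\tfrac12(Tw)w+O(e^3)=O(e^3).$$

The midpoint $m=x_n+\frac12w$ satisfies $m-u_n=O(e^2)$. By (B), uniformly for $|t|\le\frac12$,

$$F''(m+tw)=F''(u_n)+tF'''(m)w+O(e^{1+q}).$$

The term linear in $t$ integrates to zero, so

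$$\Gamma_nF'(z_n)=I+\Gamma_n\int_{-1/2}^{1/2}F''(m+tw)w\,dt=I+Tw+O(e^{2+q})=I-G-H+O(e^{2+q}).$$

As $I+B_n=I+G+G^2+H+O(e^3)$, it follows that $\Gamma_nF'(z_n)(I+B_n)=I+O(e^{2+q})$. Since $x_{n+1}-z_n=O(e^3)$, expansion at $z_n$ gives

$$\Gamma_nF(x_{n+1})=\big[I-\Gamma_nF'(z_n)(I+B_n)\big]\Gamma_nF(z_n)+O(e^6)=O(e^{5+q}).$$

Finally, $\|x_{n+1}-x^*\|=O(\|F(x_{n+1})\|)$ because $F'(x^*)$ is invertible. □
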